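# Fixed Graph Covers and Min-Sum: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ruozzi, Thaler, and Tatikonda showed that the min-sum algorithm solves a quadratic minimization problem whenever all 2-covers of its matrix are positive definite. We ask how small such a test can be when the covers are fixed from the graph alone, before the weights are known. For symmetric matrices with unit diagonal, the answer changes abruptly at the eigenvalue margin $1-1/\sqrt2$. Every graph of maximum degree $\Delta$ has a cover with $\Delta^{O(1)}$ sheets such that min-sum converges whenever the least eigenvalue on that cover exceeds $1-1/\sqrt2$. For every smaller nonnegative margin, there are bounded-degree graphs on $n$ vertices for which $2^{\Theta(n)}$ sheets are necessary and sufficient. The lower bound comes from instances on which min-sum oscillates with period four although every computation tree is positive definite.

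## 1. Introduction

A local message-passing algorithm behaves identically on a graph and on its covers, so it is natural to use covers to predict whether the algorithm will succeed. Ruozzi, Thaler, and Tatikonda [1] did this for the min-sum algorithm applied to

$$\min_x\ \tfrac12x^T\Gamma x-h^Tx,$$

where $\Gamma=I-R$ is symmetric with unit diagonal. They proved that all covers of $\Gamma$ are positive definite if and only if all 2-covers are, and that both conditions are equivalent to walk-summability, $\rho(|R|)<1$ (see also [2]). Walk-summability implies that min-sum converges to the minimizer [3], [4].

The decisive 2-cover in [1] is built from the signs of $\Gamma$. A test chosen from the graph alone can include every such 2-cover, but there may be exponentially many. We study whether a much smaller test exists, possibly at the price of asking for some room in the least eigenvalue.

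We say that $\Gamma$ is a matrix *on* a graph $G$ if it is real and symmetric, has unit diagonal, and has $\Gamma_{ij}=0$ for distinct nonadjacent $i,j$. Its lift to a cover $H$ is denoted $\Gamma_H$.

**Definition 1.1.** *Let $0\le\delta<1$. A finite cover $H$ of $G$ is a **$\delta$-certificate** if, for every $\Gamma$ on $G$ with $\lambda_{\min}(\Gamma_H)>\delta$ and every $h$, synchronous min-sum started from zero messages is well defined and its estimates converge to $\Gamma^{-1}h$. We write $K_\delta(G)$ for the least number of sheets in a $\delta$-certificate.*

Covers may be disconnected. A list of covers therefore counts as one cover, whose number of sheets is the total over the list.

We show that the worst-case size of a certificate has a threshold at

$$\delta_*=1-\frac1{\sqrt2}\approx0.293.$$

1. Every graph of maximum degree $\Delta\ge2$ has $K_{\delta_*}(G)=O(\Delta^{26})$, whatever its number of vertices (Theorem 4.1).
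2. For every $0\le\delta<\delta_*$, there is a family of $n$-vertex graphs, with degrees bounded in terms of $\delta$, for which $K_\delta(G)=2^{\Theta(n)}$ (Theorem 5.1).

At $\delta=0$, the second statement says that "all 2-covers" in the criterion of [1] cannot be replaced by any fixed list of subexponential total size. This remains true if the list may contain covers of any kind and need only guarantee convergence. The first statement shows that the range of margins in the lower bound is exact.

The small certificate does not work by implying walk-summability. On suitable graphs it accepts matrices with arbitrarily large $\rho(|R|)$ (Corollary 5.5). It also rejects some walk-summable matrices, so the two sufficient conditions are incomparable.

Malioutov et al. [3] observed that min-sum can converge outside the walk-summable class, and they related convergence of the variances to the computation trees. Su and Wu [5] gave exact criteria in terms of the limiting variances and the spectral radius of an associated nonsymmetric matrix. More recently, Watanabe [6] related the eigenvalues of 2-covers to poles of the analytically continued variances. We know of no earlier bound on $K_\delta$ for general graphs apart from the exponential upper bound that follows from [1]. Our lower bound concerns covers fixed in advance, and is not a statement about computational hardness.

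## 2. Preliminaries

All graphs are finite and simple, and $\partial i$ is the set of neighbors of $i$. Sums over $(i,j)$ run over both orientations of every edge, while sums over $ij\in E$ count each edge once. Unmarked norms are Euclidean or spectral norms.

### 2.1. The Min-Sum Updates

As in [1], the message from $i$ to $j$ at time $t$ is $a^t_{ij}x_j^2+b^t_{ij}x_j$, with $a^0=b^0=0$. Put

$$q^t_{ij}=1+2\sum_{k\in\partial i-j}a^t_{ki},\qquad p^t_i=1+2\sum_{k\in\partial i}a^t_{ki}.$$

The updates and the estimates are

$$a^{t+1}_{ij}=-\frac{R_{ij}^2}{2q^t_{ij}},\qquad b^{t+1}_{ij}=\frac{R_{ij}}{q^t_{ij}}\Big(\sum_{k\in\partial i-j}b^t_{ki}-h_i\Big),\qquad x^t_i=\frac1{p_i^t}\Big(h_i-\sum_{k\in\partial i}b^t_{ki}\Big).$$

The algorithm is *well defined* if all $q^t_{ij}$ and $p^t_i$ are positive. We have $q^0_{ij}=p_i^0=1$ and

$$q^{t+1}_{ij}=1-\sum_{k\in\partial i-j}\frac{R_{ki}^2}{q^t_{ki}},\qquad p^{t+1}_i=1-\sum_{k\in\partial i}\frac{R_{ki}^2}{q^t_{ki}}.\tag{1}$$

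By induction, these sequences are nonincreasing while they remain positive [1, Lemma 6.1].

The next lemma measures the error of a message by its derivative at the solution, a device also used by Moallemi and Van Roy [7].

**Lemma 2.1.** *Suppose that min-sum is well defined and $\Gamma x^*=h$. Let $g^t_{ij}=2a^t_{ij}x_j^*+b^t_{ij}+R_{ij}x_i^*$. Then*

$$g^0_{ij}=R_{ij}x_i^*,\qquad g^{t+1}_{ij}=\frac{R_{ij}}{q^t_{ij}}\sum_{k\in\partial i-j}g^t_{ki},\qquad x_i^t=x_i^*-\frac1{p_i^t}\sum_{k\in\partial i}g^t_{ki}.\tag{2}$$

*Proof.* The first identity is immediate. Since $\sum_kR_{ki}x_k^*=x_i^*-h_i$,

$$\sum_{k\in\partial i-j}g^t_{ki}=q^t_{ij}x_i^*+\sum_{k\in\partial i-j}b^t_{ki}-h_i-R_{ij}x_j^*.$$

Multiplying by $R_{ij}/q^t_{ij}$ gives the second. The same sum taken over all of $\partial i$ equals $p_i^t(x_i^*-x_i^t)$, which gives the third. □

### 2.2. Periodic Convergence

Following [1], min-sum *converges to a solution of period $k$* if its messages and its estimates converge along each residue class of $t$ modulo $k$. The period is *exactly* $k$ if no smaller positive integer has this property.

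### 2.3. Covers and Signings

A cover with $k$ sheets replaces each vertex of $G$ by $k$ copies and each edge by a perfect matching between the copies of its ends. Edges of the cover inherit their weights. Eigenvectors, solutions of $\Gamma x=h$, and runs of min-sum all lift to covers [1]. In particular, $\lambda_{\min}(\Gamma)\ge\lambda_{\min}(\Gamma_H)$.

For a *signing* $\sigma\in\{\pm1\}^E$, let $R^\sigma$ have entries $\sigma_{ij}R_{ij}$. The signing defines a 2-cover in which exactly the negative edges switch sheets. Separating vectors into their symmetric and antisymmetric parts shows that the lift of $R$ is orthogonally similar to $R\oplus R^\sigma$ [8].

**Lemma 2.2.** *If $G$ is connected with $n$ vertices and $m$ edges, then $K_\delta(G)\le2^{m-n+1}$ for all $0\le\delta<1$.*

*Proof.* This is the argument of [1] with all 2-covers combined. Fix a spanning tree, and index the sheets by bit strings with one bit for each remaining edge. Tree edges preserve the sheet, and each other edge flips its own bit. The Fourier transform on bit strings splits $\Gamma_H$ into the blocks $I-R^\sigma$, where $\sigma$ ranges over the signings that are positive on the tree. One block is conjugate to $I-|R|$ by a diagonal sign matrix. Thus $\Gamma_H\succ0$ implies $\rho(|R|)<1$, and min-sum converges by [3]. □

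## 3. Unstable Modes of Min-Sum

Suppose that the sequences in (1) have positive limits $q_{ij}$ and $p_i$. The recursion in (2) then has the limiting matrix $B$ given by

$$(Bg)_{ij}=\frac{R_{ij}}{q_{ij}}\sum_{k\in\partial i-j}g_{ki}.$$

If $\rho(B)<1$, then $B$ is a strict contraction in some norm, and so are all nearby matrices. In that case $g^t\to0$ geometrically, the messages converge, and $x^t\to x^*$ geometrically. We now reduce the study of the eigenvalues of $B$ to a scalar equation.

Put $s_{ij}=R_{ij}/\sqrt{q_{ij}q_{ji}}$. From (1),

$$p_i=q_{ij}-R_{ij}^2/q_{ji}=q_{ij}(1-s_{ij}^2),\tag{3}$$

so $|s_{ij}|<1$. For $y\in\mathbb C^V$, define

$$z^\pm_{ij}=\frac{R_{ij}}{\sqrt2}\Big(\frac{y_i}{\sqrt{q_{ji}}}\pm\frac{y_j}{\sqrt{q_{ij}}}\Big),\qquad F_y(u)=\sum_{ij\in E}\ \sum_\pm\frac{|z_{ij}^\pm|^2}{1\pm us_{ij}},\qquad\theta_y=\bar y^TRy.$$

The number $\theta_y$ is real, and $F_y$ is analytic on a neighborhood of the closed unit disc.

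The following lemma is a form of the weighted Ihara–Bass formula, which Watanabe and Fukumizu [9] applied to belief propagation. We derive the version that we need.

**Lemma 3.1.** *If $\rho(B)\ge1$, then there are a unit vector $y$ and a complex number $u$ with $|u|\le1$ such that*

$$1-u\theta_y-(1-u^2)F_y(u)=0.\tag{4}$$

*Proof.* Choose $g\ne0$ and $|u|\le1$ with $g=uBg$, and put $y_i=p_i^{-1}\sum_{k\in\partial i}g_{ki}$. On each edge,

$$g_{ij}=\frac{uR_{ij}}{q_{ij}}(p_iy_i-g_{ji}),\qquad g_{ji}=\frac{uR_{ij}}{q_{ji}}(p_jy_j-g_{ij}).$$

Solving these equations and using (3) gives

$$g_{ji}=\frac{1-s_{ij}^2}{1-u^2s_{ij}^2}\Big(uR_{ij}y_j-u^2\frac{R_{ij}^2}{q_{ji}}y_i\Big).$$

Hence $y\neq0$, and we may scale so that $\|y\|=1$. Sum over $j\in\partial i$ and substitute $p_i=1-\sum_jR_{ij}^2/q_{ji}$ to obtain

$$y_i-u(Ry)_i-(1-u^2)\sum_{j\in\partial i}\frac{(R_{ij}^2/q_{ji})\,y_i-us_{ij}^2R_{ij}\,y_j}{1-u^2s_{ij}^2}=0.$$

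Multiply by $\bar y_i$ and sum over $i$. The result is (4), because

$$|z_{ij}^+|^2+|z_{ij}^-|^2=R_{ij}^2\Big(\frac{|y_i|^2}{q_{ji}}+\frac{|y_j|^2}{q_{ij}}\Big),\qquad|z_{ij}^+|^2-|z_{ij}^-|^2=2s_{ij}R_{ij}\operatorname{Re}(\bar y_iy_j).\qquad\square$$

## 4. Small Covers and Convergence

**Theorem 4.1.** *Every graph $G$ of maximum degree $\Delta\ge2$ has a cover $H$ with $O(\Delta^{26})$ sheets and the following property. If $\Gamma$ is a matrix on $G$ and $\lambda_{\min}(\Gamma_H)>1-1/\sqrt2$, then for every $h$ min-sum is well defined, its messages converge, and its estimates converge geometrically to $\Gamma^{-1}h$.*

We have not tried to optimize the exponent. The cover imitates random signings of every possible bias. Each bias will yield an inequality for $F_y$ at one real point, and together these inequalities will rule out the complex solutions of (4).

### 4.1. Constructing the Cover

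We first remove short cycles by a construction familiar from array codes.

**Lemma 4.2.** *$G$ has a cover $G_0$ with at most $4\Delta^2$ sheets and no cycle of length less than six.*

*Proof.* Choose a prime $\pi$ with $\Delta^2<\pi\le2\Delta^2$. Greedily assign labels $\ell_i\in\mathbb F_\pi$ so that distinct vertices at distance at most two have different labels. On $V\times\mathbb F_\pi\times\{0,1\}$, join $(i,v,0)$ to $(j,v+\ell_i\ell_j,1)$ for every oriented edge $(i,j)$ and every $v$. This is a bipartite cover. A 4-cycle would project to a 4-cycle $i,j,i',j'$ with $(\ell_i-\ell_{i'})(\ell_j-\ell_{j'})=0$, which the labeling excludes. □

Call two edges of $G_0$ *close* if their distance in the line graph is at most four. We adapt the standard polynomial construction of limited independence [10] so that one small set of signings serves every bias.

**Lemma 4.3.** *There is a set $\Omega$ of $O(\Delta^{24})$ signings of $G_0$ with the following property. For each $\alpha\in(-1,1)$, there is a distribution on $\Omega$ under which every sign has mean $\alpha$, and the signs of any five or fewer distinct, pairwise close edges are independent.*

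*Proof.* Each edge is close to at most $8\Delta^4$ others. Choose a prime $\pi$ with $8\Delta^4<\pi\le16\Delta^4$, and label the edges by elements of $\mathbb F_\pi$ so that distinct close edges have different labels. Identify $\mathbb F_\pi$ with $\{0,\dots,\pi-1\}$.

A member of $\Omega$ is specified by a monic polynomial $f$ of degree five over $\mathbb F_\pi$, a threshold $v\in\mathbb F_\pi$, and a sign for each of the at most five roots of $f-v$. An edge with label $\ell$ is positive if $f(\ell)<v$, negative if $f(\ell)>v$, and takes the specified sign if $f(\ell)=v$. Thus $|\Omega|\le32\pi^6$.

Given $\alpha$, write $\pi(1+\alpha)/2=v+\vartheta$ with $v$ an integer and $0\le\vartheta<1$. Choose $f$ uniformly. Break ties by independent coins, one for each label, that are positive with probability $\vartheta$. The values of $f$ at any five distinct labels are independent and uniform, which proves the claim. □

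Let $H$ be the disjoint union of the 2-covers of $G_0$ defined by the members of $\Omega$. It covers $G$ with $O(\Delta^{26})$ sheets.

Assume that $\lambda_{\min}(\Gamma_H)>1-1/\sqrt2$. Since runs of min-sum and minimizers lift, it suffices to prove convergence on $G_0$. In Sections 4.2 and 4.3 we therefore work on $G_0$ and write $R$ for the lifted matrix. The assumption becomes

$$I-\sqrt2R\succ0,\qquad I-\sqrt2R^\sigma\succ0\quad\text{for all }\sigma\in\Omega.\tag{5}$$

### 4.2. The Quadratic Coefficients

Put $S_{ij}=\sum_{k\in\partial i-j}R_{ki}^2$.

**Lemma 4.4.** *Under (5), $q^t_{ij}\ge\max\{1/2,\,1-2S_{ij}\}$ and $p_i^t\ge1/2$ for all $t$.*

*Proof.* The ball of radius two about a vertex $i$ induces a tree. Apply Gaussian elimination to the corresponding principal submatrix of $I-\sqrt2R$, working from the outside inward. Every pivot is positive, so

$$1-2S_{ki}>0\quad(k\in\partial i),\qquad\sum_{k\in\partial i}\frac{R_{ki}^2}{1-2S_{ki}}<\frac12.\tag{6}$$

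The claimed bounds hold at $t=0$. If they hold at time $t$, then substituting $q^t_{ki}\ge1/2$ in (1) gives $q^{t+1}_{ij}\ge1-2S_{ij}$. Substituting $q^t_{ki}\ge1-2S_{ki}$ and using (6) gives $q^{t+1}_{ij}\ge p_i^{t+1}>1/2$. □

Min-sum is therefore well defined. By monotonicity, the limits of Section 3 exist and satisfy the same bounds.

### 4.3. The Linear Coefficients

**Lemma 4.5.** *Under (5), every unit vector $y$ and every $c\in[-1,1]$ satisfy*

$$1-c\theta_y-(2-c^2)F_y(c)>0.\tag{7}$$

*Proof.* Draw $\sigma$ from the distribution of Lemma 4.3 with $\alpha=c/\sqrt2$. Put $\beta=\sqrt{1-\alpha^2}$ and $\chi_{ij}=\chi_{ji}=(\sigma_{ij}-\alpha)/\beta$. Each $\chi_{ij}$ has mean zero and variance one.

Take complex numbers $w_{ij}$, one for each oriented edge, to be chosen later. Define a random vector $Y$ by

$$Y_k=y_k+\sum_{j\in\partial k}w_{kj}\,\chi_{kj}+\sqrt2\sum_{i\in\partial k}\ \sum_{j\in\partial i-k}R_{ki}w_{ij}\,\sigma_{ki}\chi_{ij}.$$

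We evaluate the expected quadratic form of $I-\sqrt2R^\sigma$ at $Y$. Each product in the calculation involves at most five edges, and these are pairwise close. We may therefore treat the signs as independent. In particular, a product has mean zero if it contains a factor $\chi_{ij}$ whose edge appears in no other factor.

- *Vertex terms.* Let $\mathcal F_k$ consist of the functions $1$, $\chi_{kj}$, and $\sigma_{ki}\chi_{ij}$ that appear in $Y_k$. Since there are no triangles, the edge $ij$ of a member $\sigma_{ki}\chi_{ij}$ occurs in no other member. It follows that $\mathcal F_k$ is orthonormal, and
$$\mathbb E\|Y\|^2=1+\sum_{(i,j)}(1+2S_{ij})|w_{ij}|^2.\tag{8}$$

- *Edge terms.* Fix an edge $kl$. Multiplication by $\sigma_{kl}$ sends members of $\mathcal F_k$ into the span of $\mathcal F_l$ as follows:
$$1\mapsto\alpha+\beta\chi_{kl},\qquad\chi_{kl}\mapsto\beta-\alpha\chi_{kl},$$
$$\chi_{kj}\mapsto\sigma_{lk}\chi_{kj}\quad(j\ne l),\qquad\sigma_{kl}\chi_{lj}\mapsto\chi_{lj}\quad(j\ne k).$$
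The remaining members are $\sigma_{ki}\chi_{ij}$ with $i\ne l$. By Lemma 4.2, such $i$ and $j$ are at distances two and three from $l$. The edge $ij$ thus occurs nowhere in $\mathcal F_l$, and $\sigma_{kl}\sigma_{ki}\chi_{ij}$ is orthogonal to $\mathcal F_l$. Hence
$$\begin{aligned}\mathbb E[\sigma_{kl}\bar Y_kY_l]={}&\alpha\bar y_ky_l+\beta\bar y_kw_{lk}+\beta\bar w_{kl}y_l-\alpha\bar w_{kl}w_{lk}\\&+\sqrt2R_{kl}\Big(\sum_{j\in\partial k-l}|w_{kj}|^2+\sum_{j\in\partial l-k}|w_{lj}|^2\Big).\end{aligned}\tag{9}$$

Multiply (9) by $\sqrt2R_{kl}$, sum over $(k,l)$, and subtract from (8). The second line of (9) contributes $4\sum_{(i,j)}S_{ij}|w_{ij}|^2$ to the subtracted sum. By (5), and because $\mathbb E\|Y\|^2\geq1$, the difference is positive:

$$0<1-c\theta_y+\sum_{(i,j)}\Big[(1-2S_{ij})|w_{ij}|^2+cR_{ij}\bar w_{ij}w_{ji}-2\sqrt{2-c^2}\,R_{ij}\operatorname{Re}(\bar w_{ij}y_j)\Big].$$

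By Lemma 4.4, this remains true when $1-2S_{ij}$ is replaced by $q_{ij}$. On each edge, change variables to $\omega_{ij}^\pm=(\sqrt{q_{ji}}\,w_{ji}\pm\sqrt{q_{ij}}\,w_{ij})/\sqrt2$. We obtain

$$0<1-c\theta_y+\sum_{ij\in E}\ \sum_\pm\Big[(1\pm cs_{ij})|\omega_{ij}^\pm|^2-2\sqrt{2-c^2}\,\operatorname{Re}(\bar\omega_{ij}^\pm z_{ij}^\pm)\Big].$$

The choice $\omega^\pm_{ij}=\sqrt{2-c^2}\,z^\pm_{ij}/(1\pm cs_{ij})$ gives (7). □

*Proof of Theorem 4.1.* Fix a unit vector $y$, and let $\Phi(u)$ be the left side of (4). Suppose that $|u|=1$ and put $c=\operatorname{Re}u$. For real $s$ with $|s|<1$,

$$\operatorname{Re}\frac{1-u^2}{1+us}=\frac{2(1-c^2)}{1+2cs+s^2}\le\frac{2-c^2}{1+cs}.$$

The inequality holds because both denominators are positive and

$$(2-c^2)(1+2cs+s^2)-2(1-c^2)(1+cs)=(c+s)^2+(1-c^2)s^2\ge0.$$

Applying it to each term of $F_y$ and using Lemma 4.5, we get

$$\operatorname{Re}\Phi(u)\ge1-c\theta_y-(2-c^2)F_y(c)>0.$$

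The function $\operatorname{Re}\Phi$ is harmonic, so by the minimum principle it is positive throughout the closed unit disc. Lemma 3.1 now gives $\rho(B)<1$, and convergence follows as in Section 3. □

### 4.4. Dependence on the Degree

Some dependence on $\Delta$ in Theorem 4.1 is unavoidable.

**Proposition 4.6.** *The complete bipartite graph $G$ with $\Delta$ vertices on each side has $K_{\delta_*}(G)=\Omega(\log\Delta/\log\log\Delta)$.*

*Proof.* Given a cover with $k$ sheets, color each edge by the permutation that it induces from left to right. Some color has at least $\Delta^2/k!$ edges. By the Kővári–Sós–Turán theorem [11], a subgraph of $G$ with no complete $4\times4$ bipartite subgraph has $O(\Delta^{7/4})$ edges. So unless $k!=\Omega(\Delta^{1/4})$, there is a monochromatic $4\times4$ subgraph, and it lifts to $k$ disjoint copies of itself.

Weight this subgraph by $0.3$ times a $4\times4$ Hadamard matrix, and give all other edges weight zero. Then $\lambda_{\min}(\Gamma_H)=0.4>\delta_*$. On the subgraph, (1) reads $q^{t+1}=1-0.27/q^t$. This recursion has no real fixed point, so its decreasing iterates cannot stay positive. The cover is therefore not a certificate. □

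## 5. Periodic Behavior Below the Threshold

We now show that any reduction of the margin has an exponential cost, even when the degrees are bounded.

**Theorem 5.1.** *For every $0\le\delta<1-1/\sqrt2$, there are constants $\eta>0$ and $D$, and infinitely many connected bipartite graphs $G$ of maximum degree $D$, with the following property. Let $n$ be the number of vertices of $G$. For every cover $H$ with at most $2^{\eta n}$ sheets, there are a matrix $\Gamma$ on $G$ and a vector $h$ such that:*

1. *The least eigenvalues of $\Gamma$, of $\Gamma_H$, and of every computation tree exceed $\delta$.*
2. *Min-sum converges to a solution of period exactly four, and its estimates do not converge.*

*There is also a choice of $\Gamma$ and $h$ that satisfies the first condition and has unbounded estimates. On this family, $K_\delta(G)=2^{\Theta(n)}$.*

The proof has two parts. We first describe a large family of signings on which min-sum oscillates. We then show that every small cover accepts some member of the family.

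### 5.1. 4-Periodic Solutions

Let $G$ be bipartite with parts $U$ and $L$. Suppose that vertices in $U$ have degree $D$ and vertices in $L$ have even degree $d$, where $D>d\ge2$. Call a signing *zero-sum* if $\sum_{i\in\partial l}\sigma_{il}=0$ for every $l\in L$. Put

$$r_0=\frac1{\sqrt{2(D+d-2)}}.$$

**Lemma 5.2.** *Let $\sigma$ be zero-sum, let $R_{il}=r\sigma_{il}$ on each edge, and let $h$ be the indicator vector of $U$. If $r=r_0$, then min-sum converges to a solution of period exactly four, and its estimates do not converge. If $r>r_0$ is sufficiently close to $r_0$, then min-sum is well defined and its estimates are unbounded.*

*Proof.* By induction, $q^t_{il}=q_t$ and $q^t_{li}=q'_t$ for all edges with $i\in U$ and $l\in L$, where

$$q_{t+1}=1-\frac{(D-1)r^2}{q'_t},\qquad q'_{t+1}=1-\frac{(d-1)r^2}{q_t}.$$

The first coordinate of any fixed point is a root of

$$q^2-\big(1-(D-d)r^2\big)q+(d-1)r^2.\tag{10}$$

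For $r=r_0$, the roots are $1/2$ and $(d-1)/(D+d-2)<1/2$. The larger root gives the fixed point $q=1/2$, $q'=(D-1)/(D+d-2)$. The iterates decrease from $(1,1)$ and stay above this point, so they converge to it. The two-step map $q_t\mapsto q_{t+2}$ has derivative $(d-1)/(D-1)<1$ there, so the convergence is geometric.

The limits of $p^t$ are $(D-2)/(2D-2)$ on $U$ and $(D-2)/(D+d-2)$ on $L$. Both are positive, so min-sum is well defined.

The zero-sum condition gives $Rh=0$, so we may take $x^*=h$ in Lemma 2.1. It also gives $\sum_{j\in\partial l-i}R_{jl}=-R_{il}$. Induction in (2) now yields

$$g^{2t}_{il}=(-1)^t\Pi_tR_{il},\qquad g^{2t+1}_{li}=-(-1)^t\Pi_t\frac{r^2}{q'_{2t}},\qquad g^{2t}_{li}=g^{2t+1}_{il}=0,$$

where $\Pi_0=1$ and

$$\frac{\Pi_{t+1}}{\Pi_t}=\frac{(D-1)r^2}{q'_{2t}\,q_{2t+1}}=\frac{1-q_{2t+1}}{q_{2t+1}}.\tag{11}$$

The estimates on $L$ are always zero. Those on $U$ are

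$$x_i^{2t}=1,\qquad x_i^{2t+1}=1+(-1)^t\Pi_t\frac{Dr^2}{q'_{2t}\,p_i^{2t+1}}.$$

For $r=r_0$, the ratios (11) are positive and tend to one geometrically, so $\Pi_t$ has a limit $\Pi>0$. The messages and estimates therefore converge along residue classes modulo four. The estimates on $U$ approach the cycle

$$1,\qquad1+\frac{\Pi D}{D-2},\qquad1,\qquad1-\frac{\Pi D}{D-2}.$$

Now increase $r$ slightly. The larger root of (10) is simple, so it persists, and all limits in (1) remain positive. At $q=1/2$, the polynomial (10) has positive derivative and takes the value $(D+d-2)r^2/2-1/4>0$. Its larger root is thus below $1/2$. The ratios (11) then tend to a limit greater than one, and the estimates are unbounded. □

### 5.2. Signings That a Small Cover Accepts

For a signing $\zeta$, let $A(\zeta)$ be the signed $U\times L$ biadjacency matrix of $G$, and let $A_H(\zeta)$ be its lift to $H$. We need graphs on which a random signing has small norm even in a moment of order proportional to $n$. The next lemma is proved in Appendix A.

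**Lemma 5.3.** *Let $0<\varepsilon<1$ and let $d\ge2$ be even. There is an integer $D\ge d/\varepsilon^2$ such that, for infinitely many $\nu$, some connected bipartite graph with degrees $D,d$ and parts of sizes $|U|=d\nu$, $|L|=D\nu$ satisfies*

$$\mathbb E\|A(\zeta)\|^{2\nu}\le2\big((1+\varepsilon)D\big)^\nu,$$

*where $\zeta$ has independent uniform signs.*

We transfer this bound to covers, and then to zero-sum signings.

**Lemma 5.4.** *In Lemma 5.3, suppose also that $1-d^{-1/2}\ge1/(1+\varepsilon)$ and that $\nu$ is sufficiently large. For every cover $H$ with $k\le(1+\varepsilon)^\nu$ sheets, some zero-sum signing $\sigma$ satisfies $\|A_H(\sigma)\|^2\le(1+\varepsilon)^5D$.*

*Proof.* Expand $\operatorname{tr}(A_H(\zeta)A_H(\zeta)^T)^\nu$ as a sum over closed walks in $H$. The expected sign of a walk is one if its projection to $G$ uses every edge an even number of times, and zero otherwise. Each closed walk in $G$ has at most $k$ closed lifts. Therefore

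$$\mathbb E\|A_H(\zeta)\|^{2\nu}\le k\,\mathbb E\operatorname{tr}\big(A(\zeta)A(\zeta)^T\big)^\nu\le2kd\nu\big((1+\varepsilon)D\big)^\nu.\tag{12}$$

Next, turn $\zeta$ into a zero-sum signing $\sigma$. Independently at each $l\in L$, put $Z_l=\sum_{i\in\partial l}\zeta_{il}$ and flip a uniformly chosen set of $|Z_l|/2$ of the majority signs.

The joint law of $\zeta$ and $\sigma$ at $l$ is invariant under permuting the $d$ edges and under negating all signs. Hence $\mathbb E[\zeta\mid\sigma]=\gamma\sigma$ for a constant $\gamma$. We compute it from

$$\gamma d=\mathbb E\sum_{i\in\partial l}\zeta_{il}\sigma_{il}=d-\mathbb E|Z_l|\ge d-\sqrt d,$$

which gives $\gamma\ge1/(1+\varepsilon)$. Since $A_H$ is linear in the signs, Jensen's inequality and (12) give

$$\mathbb E\|A_H(\sigma)\|^{2\nu}\le\gamma^{-2\nu}\,\mathbb E\|A_H(\zeta)\|^{2\nu}\le2kd\nu\big((1+\varepsilon)^3D\big)^\nu.$$

For large $\nu$ we have $2d\nu\le(1+\varepsilon)^\nu$, so the right side is at most $((1+\varepsilon)^5D)^\nu$. Some outcome $\sigma$ therefore satisfies the claim. □

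*Proof of Theorem 5.1.* Since $1-\delta>1/\sqrt2$, we can choose $\varepsilon\in(0,1)$ with $(1+\varepsilon)^{5/2}/\sqrt2<1-\delta$. Choose $d$ as in Lemma 5.4, and take the graphs of Lemma 5.3 with $\nu$ large. They have $n=(D+d)\nu$ vertices. Put $\eta=\log_2(1+\varepsilon)/(D+d)$, so that $2^{\eta n}=(1+\varepsilon)^\nu$.

Given $H$, take $\sigma$ from Lemma 5.4 and set $R_{il}=r_0\sigma_{il}$. Since $r_0\le1/\sqrt{2D}$,

$$\lambda_{\min}(\Gamma)\ge\lambda_{\min}(\Gamma_H)=1-r_0\|A_H(\sigma)\|\ge1-\frac{(1+\varepsilon)^{5/2}}{\sqrt2}>\delta.$$

A computation tree is a finite rooted tree of nonbacktracking walks in $G$, with inherited weights. Divide its edges according to whether the parent lies over $U$ or over $L$. The two classes are disjoint unions of stars with at most $D$ and $d$ leaves respectively. The least eigenvalue of the tree is therefore at least

$$1-r_0(\sqrt D+\sqrt d)\ge1-\frac{1+\varepsilon}{\sqrt2}>\delta.$$

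Both eigenvalue bounds remain above $\delta$ when $r_0$ is replaced by a slightly larger $r$. Lemma 5.2 now supplies the periodic instance and the unbounded instance. Thus $K_\delta(G)>2^{\eta n}$, while Lemma 2.2 gives $K_\delta(G)\le2^{Dn}$. □

The same graphs show that a small fixed cover cannot guarantee walk-summability at any fixed margin.

**Corollary 5.5.** *For every $0\le\delta<1$ and $C>0$, there are $\eta>0$ and an infinite family of bounded-degree graphs with the following property. If $G$ is a member with $n$ vertices and $H$ is a cover with at most $2^{\eta n}$ sheets, then some $\Gamma$ on $G$ has $\lambda_{\min}(\Gamma_H)>\delta$ and $\rho(|I-\Gamma|)>C$.*

*Proof.* Apply Lemma 5.4 with $\varepsilon=1/2$ and a large even $d$. Put $R_{il}=r\sigma_{il}$ with $r=(1-\delta)/(3\sqrt D)$. Since $(3/2)^{5/2}<3$, we have $\lambda_{\min}(\Gamma_H)>\delta$. On the other hand, $\rho(|R|)=r\sqrt{Dd}=(1-\delta)\sqrt d/3$, which exceeds $C$ for large $d$. □

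Take $\delta=\delta_*$ in this corollary. The cover of Theorem 4.1 has a bounded number of sheets on this family, so the corollary applies to it once $n$ is large. That cover therefore certifies convergence for matrices with arbitrarily large $\rho(|R|)$. At margin $\delta_*$ on bounded-degree graphs, a fixed cover needs only boundedly many sheets to guarantee convergence, but can need exponentially many to guarantee walk-summability. Below $\delta_*$, both guarantees can need exponentially many.

## References

[1] N. Ruozzi, J. Thaler, and S. Tatikonda, "Graph covers and quadratic minimization," in *Proc. 47th Allerton Conference on Communication, Control, and Computing*, 2009.

[2] N. Ruozzi and S. Tatikonda, "Message-passing algorithms for quadratic minimization," *J. Mach. Learn. Res.*, vol. 14, 2013.

[3] D. M. Malioutov, J. K. Johnson, and A. S. Willsky, "Walk-sums and belief propagation in Gaussian graphical models," *J. Mach. Learn. Res.*, vol. 7, pp. 2031–2064, 2006.

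[4] C. C. Moallemi and B. Van Roy, "Convergence of min-sum message passing for quadratic optimization," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[5] Q. Su and Y.-C. Wu, "On convergence conditions of Gaussian belief propagation," *IEEE Trans. Signal Process.*, vol. 63, 2015.

[6] Y. Watanabe, "Gaussian belief propagation and periodic Jacobi matrices on trees: Spectral curve, antibound poles, and fixed points," arXiv:2611.29381, 2026.

[7] C. C. Moallemi and B. Van Roy, "Convergence of the min-sum algorithm for convex optimization," arXiv:0705.4253, 2007.

[8] Y. Bilu and N. Linial, "Lifts, discrepancy and nearly optimal spectral gap," *Combinatorica*, vol. 26, 2006.

[9] Y. Watanabe and K. Fukumizu, "Loopy belief propagation, Bethe free energy and graph zeta function," arXiv:1103.0605, 2011.

[10] A. Joffe, "On a set of almost deterministic $k$-independent random variables," *Ann. Probab.*, vol. 2, 1974.

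[11] T. Kővári, V. T. Sós, and P. Turán, "On a problem of K. Zarankiewicz," *Colloq. Math.*, vol. 3, 1954.

[12] A. Lubotzky, R. Phillips, and P. Sarnak, "Ramanujan graphs," *Combinatorica*, vol. 8, 1988.

[13] J. Friedman, J. Kahn, and E. Szemerédi, "On the second eigenvalue of random regular graphs," in *Proc. 21st ACM Symposium on Theory of Computing*, 1989.

[14] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

## A. Expanders and Random Signings

Here we prove Lemma 5.3. The graph is the familiar incidence graph of walks on an expander. We treat large coordinates by expansion and small coordinates by concentration, in the spirit of the Kahn–Szemerédi argument [13].

We use two published results.

- For every prime $\kappa-1\equiv1\pmod4$, there are infinitely many connected, nonbipartite, $\kappa$-regular graphs whose adjacency eigenvalues other than $\kappa$ have absolute value at most $2\sqrt{\kappa-1}$ [12].
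- A sum of $m$ independent mean-zero variables, each confined to an interval of length $b$, exceeds $x>0$ with probability at most $\exp(-2x^2/(mb^2))$ [14].

*Proof of Lemma 5.3.* Put $M=8\sqrt d/\varepsilon$. Choose $\kappa$ as above, large enough that $D=\kappa^{d-1}$ and $\mu=2\sqrt{\kappa-1}/\kappa$ satisfy

$$\mu\le\frac{\varepsilon}{8d},\qquad\varepsilon^2D\ge4M^4d^5.$$

In particular, $D\ge d/\varepsilon^2$. Let $X$ be one of the corresponding $\kappa$-regular graphs. Let $\nu$ be its number of vertices and $W$ its adjacency matrix divided by $\kappa$.

*The graph.* Put $U=V(X)\times\{1,\dots,d\}$, and let $L$ be the set of walks $(v_1,\dots,v_d)$ in $X$. Join each walk to the $d$ vertices $(v_j,j)$. The degrees and the sizes of the parts are as required. The graph is connected because $X$ is connected and nonbipartite.

Put $N=A(\zeta)A(\zeta)^T-DI$, and let $N_+$ be the same matrix when all signs are positive. Then $N$ has zero diagonal, and $|N|\le N_+$ entrywise. The $(j,j')$ block of $N_+$ is $DW^{|j-j'|}$ if $j\ne j'$, and zero otherwise.

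Each positive power of $W$ is within $\mu$, in norm, of the matrix with all entries $1/\nu$. Summing over blocks shows that for every signing and all $v,w\in\mathbb R^U$,

$$|v^TNw|\le|v|^TN_+|w|\le D\Big(\frac{\|v\|_1\|w\|_1}{\nu}+d\mu\|v\|\|w\|\Big).\tag{13}$$

*Large coordinates.* Write a unit vector as $v=v'+v''$, where $v'$ keeps the coordinates of absolute value greater than $M/\sqrt\nu$. Then $\|v'\|_1\le\sqrt\nu/M$. If $\|w\|\le1$, then $\|w\|_1\le\sqrt{d\nu}$, and (13) gives

$$|v'^TNw|\le D\big(\sqrt d/M+d\mu\big)\le\varepsilon D/4.$$

Consequently,

$$v^TNv=v''^TNv''+v'^TNv+v'^TNv''\le v''^TNv''+\varepsilon D/2.$$

*Small coordinates.* Since $N$ has zero diagonal, its quadratic form is affine in each coordinate, and so attains its maximum over a cube at a vertex. Hence

$$\lambda_{\max}(N)\le\frac{\varepsilon D}2+\frac{M^2}{\nu}\max_{z\in\{\pm1\}^U}z^TNz.\tag{14}$$

For fixed $z$,

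$$z^TNz=\sum_{l\in L}\Big[\Big(\sum_{i\in\partial l}\zeta_{il}z_i\Big)^2-d\Big]$$

is a sum of $D\nu$ independent mean-zero variables, each in an interval of length $d^2$. Therefore

$$\Pr\Big[z^TNz>\frac{\varepsilon D\nu}{2M^2}\Big]\le\exp\Big(-\frac{\varepsilon^2D\nu}{2M^4d^4}\Big)\le e^{-2d\nu}.$$

There are $2^{d\nu}$ choices of $z$. By (14) and a union bound,

$$\|A(\zeta)\|^2=D+\lambda_{\max}(N)\le(1+\varepsilon)D$$

except with probability at most $e^{-d\nu}$. Every signing satisfies $\|A(\zeta)\|^2\le dD$, so

$$\mathbb E\|A(\zeta)\|^{2\nu}\le\big((1+\varepsilon)D\big)^\nu+\big(de^{-d}D\big)^\nu\le2\big((1+\varepsilon)D\big)^\nu.\qquad\square$$
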